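\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb,url}
\usepackage{algorithm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newenvironment{proof}{{\noindent\em Proof.}}{\hfill$\Box$\vspace*{4mm}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cb}{{\cal B}}
\newcommand{\cc}{{\cal C}}
\newcommand{\cp}{{\cal P}}
\newcommand{\cs}{{\cal S}}
\newcommand{\cz}{{\cal Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fmin}{F_{\min}}
\DeclareMathOperator{\dist}{dist}
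\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf Exact Block Minimality and Near-Global Minimality of Column-Wise Updates for Sparse Stochastic Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse stochastic matrix factorization (SSMF) approximates an $m$-by-$n$ stochastic matrix $V$ by a product $WH$ of sparse stochastic matrices with inner dimension $r$. Xiao, Bai and Ching proved that their column-wise update algorithm converges to a critical point which is optimal in each single column of $W$ up to a fixed error, and which is optimal in $H$ when $H$ has no sparsity constraint. We add a block test with a vanishing tolerance to their iteration. For all data and all starting points, the whole sequence still converges. Its limit is an exact global minimizer over any $p$ columns of $W$, where $p\le r$ is prescribed, and over the whole of $H$ at every sparsity level. We then construct a starting point for which the limit is nearly optimal in both factors jointly: its cost is at most $(1+\eps)\Fmin+\eta$, where $\Fmin$ is the global minimum. For fixed $r$ and $\eps$, the construction takes time polynomial in the size of $V$ and in $\log(1/\eta)$. It makes no assumption on $V$ and relaxes neither the rank nor the sparsity levels. Unless ${\rm P}={\rm NP}$, the time cannot be polynomial in $r$ or in $1/\eps$.
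\end{abstract}

\vspace{3mm}
{\bf Keywords.} Stochastic matrix factorization, sparsity, alternating minimization, {\L}ojasiewicz inequality, approximation scheme

\vspace{3mm}
{\bf AMS subject classifications.} 65K05, 68W25, 90C26

\section{Introduction}\label{sec1}

Nonnegative matrix factorization (NMF) is a standard tool for extracting parts and topics from data \cite{LS99}. When the data are probability distributions, as in probabilistic latent semantic analysis \cite{H99}, both factors should be stochastic, and sparse factors are easier to interpret.

We study the sparse stochastic matrix factorization (SSMF) of Xiao, Bai and Ching \cite{XBC}. Let $\cp_d^s$ be the set of nonnegative vectors in $\R^d$ with sum $1$ and at most $s$ nonzero entries. Given a column stochastic matrix $V=[\bv_1,\ldots,\bv_n]\in\R^{m\times n}$ and positive integers $r<\min\{m,n\}$, $s_1\le m$ and $s_2\le r$, the problem is
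\begin{equation}\label{ssmf}
\min\ f(W,H):=\frac12\|V-WH\|_F^2\quad\mbox{s.t.}\quad (W,H)\in\Omega:=(\cp_m^{s_1})^r\times(\cp_r^{s_2})^n,
\end{equation}
where $W=[\bw_1,\ldots,\bw_r]$ and $H=[\bh_1,\ldots,\bh_n]$. Let $F$ equal $f$ on $\Omega$ and $+\infty$ elsewhere, and let $\Fmin$ be its minimum.

The main result of \cite[Theorems 3.11--3.13]{XBC} is that a column-wise update algorithm converges to a critical point $(W^*,H^*)$ of $F$ with two further properties. First, changing one column of $W^*$ lowers $F$ by at most $\delta_1$, a positive parameter of the algorithm. Second, if $s_2=r$, then $H^*$ minimizes $F(W^*,\cdot)$. Section \ref{sec4} shows that, for that algorithm, neither the error $\delta_1$ nor the hypothesis $s_2=r$ can be removed, and that the limit may have positive cost although $\Fmin=0$.

General block methods for nonconvex constraints, from \cite{BST14,XY17} to the more recent \cite{HPG,Y26}, guarantee convergence to first-order points. Stronger optimality conditions can be reached by searching larger neighborhoods. Examples are maximum block improvement \cite{CHLZ12}, exchange methods on sparse symmetric sets \cite{BH16}, block decomposition \cite{YSZ}, the run-and-inspect method \cite{CSY19}, and neighborhood search with decreasing thresholds \cite{LLRS23}. Our block test comes from this line of work. The difficulty is that a change of support can be a long step with a tiny gain, so the usual proof of convergence of the whole sequence does not apply.

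Less is known about optimality in both factors. For fixed $r$, Arora et al.\ \cite{AGKM} and Moitra \cite{M16} decide in polynomial time whether an exact NMF exists, by reducing to polynomial systems in few variables. If an NMF with residual $\eps\|V\|_F$ exists, another algorithm in \cite{AGKM} finds one with residual $O(\eps^{1/2}r^{1/4})\|V\|_F$. For orthogonal NMF, the optimum can be approached within an additive error $\eps\|V\|_F^2$ \cite{APD15}. Neither bound controls the ratio to the optimal value. Ratios $1+\eps$ are known for clustering with a fixed number of means \cite{KSS10}, which is the case $s_1=m$, $s_2=1$ of \eqref{ssmf}. They are also known for certain weighted low-rank problems \cite{RSW16} and for sparse dictionary learning \cite{DDWY23}, where dimension reduction is combined with polynomial system solvers and there are no sign constraints. We know of no such result for \eqref{ssmf} in general.

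In this paper, we keep the iteration of \cite{XBC} and precede it by a test of large blocks of variables. Fix $p\in\{1,\ldots,r\}$. We prove that the whole sequence converges to a critical point $(W^*,H^*)$ with the following properties.
\begin{itemize}
\item[(a)] It is an exact global minimizer over any $p$ columns of $W$. The choice $p=1$ removes the error $\delta_1$, and $p=r$ gives optimality over the whole of $W$.
\item[(b)] It is an exact global minimizer over the whole of $H$, for every $s_2$.
\item[(c)] If the starting point is the one constructed in Section \ref{sec33}, then
\[
F(W^*,H^*)\le(1+\eps)F(W,H)+\eta\quad\mbox{for all }(W,H).
\]
\end{itemize}
Properties (a) and (b) hold for every starting point, and the corresponding optimality gap is $O(1/k)$ after $k$ iterations. For fixed $r$ and $\eps$, the starting point in (c) is computed deterministically in time polynomial in the size of $V$ and in $\log(1/\eta)$. The same construction applies to ordinary NMF. Its main step is a change of variables after which the constraints linking different rows and columns need only be met to low accuracy, even when $\Fmin$ is exponentially small.

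We use the following notation. The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms. A pair $X=(W,H)$ is treated as one Euclidean vector. We write $A(j,:)$ and $A(:,t)$ for rows and columns, $\one$ for a vector of ones, $\be_i$ for a unit coordinate vector, and $[n]=\{1,\ldots,n\}$. Inequalities between matrices are entrywise, and $\Pi_\cc(\bx)$ is any nearest point to $\bx$ in $\cc$.

Section \ref{sec2} states the algorithm and Section \ref{sec3} proves (a)--(c). Section \ref{sec4} contains examples and lower bounds, and Section \ref{sec5} concludes.

\section{A column-wise update algorithm with block tests}\label{sec2}

This section collects two known tools and then describes the algorithm.

\subsection{Preliminaries}

Let $\partial F$ be the limiting subdifferential \cite{RW98}. A point $X$ is {\em critical} if $0\in\partial F(X)$. Since $\Omega$ is compact and $F$ is continuous on $\Omega$, the graph of $\partial F$ is closed. We need a uniform form of the {\L}ojasiewicz inequality; compare \cite[Lemma 6]{BST14}.

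\begin{lemma}\label{lem:loj}
For every $F_*\in\R$ there exist $\theta,\zeta\in(0,1)$ and $c_0>0$ such that
\[
(F(X)-F_*)^\theta\le c_0\dist(0,\partial F(X))\quad\mbox{whenever }F_*<F(X)<F_*+\zeta.
\]
\end{lemma}
\begin{proof}
The function $F$ is semialgebraic, has closed domain and is continuous there. By \cite[Theorem 3.1]{BDL07}, such a function satisfies $|F(X)-F(\bar X)|^\theta\le c_0\dist(0,\partial F(X))$ near each critical point $\bar X$, for some $\theta\in(0,1)$ and $c_0$. Near any other point of $\Omega$ the distance is bounded away from zero, so the same holds. Cover the compact set $\{F=F_*\}$ by finitely many such open neighborhoods, and take the largest exponent and the largest constant. On the rest of $\Omega$, $|F-F_*|$ is at least some $\zeta\in(0,1)$.
\end{proof}

A {\em formula} is a Boolean combination of polynomial equations and inequalities with rational coefficients. Its {\em size} is its bit length plus its largest degree. The following facts can be found in \cite[Chapters 10--14]{BPR06}; see also \cite{R92}.

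\begin{lemma}\label{lem:rag}
For an input of size $S$ in at most $D$ real variables and an integer $L\ge1$, each of the following tasks takes $(S+L)^{\poly(D)}$ bit operations.
\begin{itemize}
\item[{\rm(i)}] Given a formula $\phi(\bz,\by)$, compute a formula equivalent to $\exists\by\,\phi(\bz,\by)$.
\item[{\rm(ii)}] Given finitely many polynomials, list all sign vectors that they attain, with one point attaining each. Every coordinate of such a point is given by an integer polynomial and a rational isolating interval of length at most $2^{-L}$.
\end{itemize}
\end{lemma}

\subsection{The algorithm}

We call one iteration of \cite[Algorithm 2]{XBC} a {\em sweep}. It has parameters $\delta_1,\delta_2>0$ and $c\ge1/\delta_2$, and is recalled in Algorithm \ref{sweep}. Its projections are computed by sorting \cite{KBCK13,XBC}.

\begin{algorithm}[ht]
\caption{One sweep \cite{XBC}}\label{sweep}
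Visit $\bw_1,\ldots,\bw_r,\bh_1,\ldots,\bh_n$ in this order. Let $\bx$ be the visited column, $\cc$ its feasible set, and $\bg$ the partial gradient of $f$ in $\bx$ at the current point. If $\bg=0$, leave $\bx$ unchanged. Otherwise do the following.
\begin{description}
\item[Step 1.] If $\bx=\bw_i$, put $\lambda=\|H(i,:)\|^2$, $\delta=\delta_1$ and $\alpha=1/\lambda$. If $\bx=\bh_t$, put $\lambda=\|W\|_2^2$, $\delta=\delta_2$ and $\alpha=\min\{c,\|\bg\|^2/\|W\bg\|^2\}$.
\item[Step 2.] Replace $\bx$ by $\bar\bx=\Pi_\cc(\bx-\alpha\bg)$ if this lowers $f$ by at least $\frac\delta2\|\bar\bx-\bx\|^2$. Otherwise replace $\bx$ by $\Pi_\cc(\bx-\bg/(\lambda+\delta))$.
\end{description}
\end{algorithm}

Fix $p\in[r]$. A {\em block} is either a set of $p$ columns of $W$ or the whole of $H$. For $X\in\Omega$, define the gap
\[
G_p(X):=F(X)-\min\{F(Z)\mid Z\in\Omega\mbox{ agrees with $X$ outside one block}\}.
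\]
Then $G_p\ge0$, and $G_p(X)=0$ says exactly that $X$ has properties (a) and (b). The minimum is taken over finitely many blocks, each ranging over a fixed compact set. Hence $G_p$ is continuous on $\Omega$.

\begin{algorithm}[ht]
\caption{Column-wise updates with block tests}\label{alg}
\begin{description}
\item[Step 0.] Choose $X^0=(W^0,H^0)\in\Omega$, $p\in[r]$ and $\delta_0>0$. Put $k:=0$.
\item[Step 1.] Put $\omega_k=\delta_0/(k+1)$. For each block, minimize $F$ over that block to within $\omega_k$, with the other variables fixed as in $X^k$. Let $Z^k\in\Omega$ be the best point found.
\item[Step 2.] If $F(X^k)-F(Z^k)>\omega_k$, put $Y^k=Z^k$. Otherwise put $Y^k=X^k$.
\item[Step 3.] Obtain $X^{k+1}=(W^{k+1},H^{k+1})$ from $Y^k$ by one sweep. Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

Three comments on Algorithm \ref{alg} are in order.
\begin{itemize}
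\item We say that iteration $k$ makes a {\em jump} if the inequality in Step 2 holds. The length of a jump is not controlled by its gain.
\item Two stochastic vectors have squared distance at most $2$. Therefore $0\le f\le n$ on $\Omega$.
\item For fixed $r$, the first $K$ iterations take a number of operations polynomial in $m$, $n$ and $K$ (see Section \ref{sec31}). As in \cite{XBC}, the iterations are carried out in exact arithmetic.
\end{itemize}

\section{Convergence analysis}\label{sec3}

We first solve the subproblems in Step 1. We then prove convergence to a point with properties (a) and (b), and finally construct the starting point for (c).

\subsection{Minimization over one block}\label{sec31}

\begin{proposition}\label{pro:block}
Let $(W,H)\in\Omega$ and $\omega>0$.
\begin{itemize}
\item[{\rm(i)}] The exact minimizers over all $r$ single columns of $W$, and their costs, can be found in $O(mnr+mr\log m)$ operations.
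\item[{\rm(ii)}] For fixed $p$, the minimum over $p$ given columns of $W$ can be attained to within $\omega$ in a number of operations polynomial in $m$, $n$, $r$ and $1/\omega$.
\item[{\rm(iii)}] An exact minimizer over $H$ can be found by solving at most $n\sum_{j=1}^{s_2}\binom rj$ linear systems of order at most $s_2+1$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) This is \cite[Lemma 3.4]{XBC}. As a function of $\bw_i$, $f$ is quadratic with Hessian $\lambda I$, where $\lambda=\|H(i,:)\|^2$. It is constant if $\lambda=0$, and otherwise it is minimized by the projection of $\bw_i-\nabla_{\bw_i}f/\lambda$. One gradient evaluation and $r$ sortings suffice.

(ii) Let $\bar W$ be a minimizer and put $N=\lceil\sqrt{ns_1/\omega}\,\rceil$. Round each entry of the $p$ free columns up or down to a multiple of $1/N$, keeping the zeros and the column sums. This is possible because the fractional parts of each column of $N\bar W$ add up to an integer. Call the result $\bar W+E$. The matrices $\bar W+tE$ are feasible for small $|t|$, so $\langle\nabla_Wf(\bar W,H),E\rangle=0$. The columns of $EH$ are convex combinations of those of $E$, and therefore
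\[
f(\bar W+E,H)-f(\bar W,H)=\tfrac12\|EH\|_F^2\le ns_1/(2N^2)\le\omega.
\]
It remains to minimize over this grid. We have $f=\frac12\sum_j\|V(j,:)-W(j,:)H\|^2$, so dynamic programming over the rows applies. The state consists of the $p$ partial column sums and the $p$ counts of nonzero entries. There are at most $m(s_1+1)^p(N+1)^{2p}$ transitions.

(iii) The columns of $H$ can be treated separately. Take a minimizer $\bh$ of $\|\bv_t-W\bh\|$ over $\cp_r^{s_2}$ with smallest support $J$. By Carath\'eodory's theorem, the columns $\bw_i$, $i\in J$, are affinely independent. Since $\bh$ is positive on $J$, the point $W\bh$ is the projection of $\bv_t$ onto their affine hull. It therefore suffices to compute this projection for every affinely independent set of at most $s_2$ columns, and to keep the best one with nonnegative coefficients.
\end{proof}

\subsection{Global convergence of Algorithm \ref{alg}}\label{sec32}

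The first lemma is essentially \cite[Lemmas 3.6 and 3.8]{XBC}. We include a short proof.

\begin{lemma}\label{lem:sweep}
There exist $c_1,c_2>0$ such that, whenever a sweep takes $Y\in\Omega$ to $Y^+$,
\[
F(Y)-F(Y^+)\ge c_1\|Y^+-Y\|^2,\qquad \dist(0,\partial F(Y^+))\le c_2\|Y^+-Y\|.
\]
\end{lemma}
\begin{proof}
Let a column $\bx$ be replaced by $\bx^+$. If the second projection in Algorithm \ref{sweep} is used, then comparison with $\bx\in\cc$ gives $\langle\bg,\bx^+-\bx\rangle+\frac{\lambda+\delta}2\|\bx^+-\bx\|^2\le0$. The Hessian of $f$ in this column has norm $\lambda$, so $f$ decreases by at least $\frac\delta2\|\bx^+-\bx\|^2$. In the other cases this decrease holds by construction. Summation gives the first inequality with $c_1=\frac12\min\{\delta_1,\delta_2\}$.

In every case $\bx^+=\Pi_\cc(\bx-\beta\bg)$ for some $\beta>0$ with $1/\beta\le n+r+\delta_1+\delta_2$. Hence $(\bx-\bx^+)/\beta-\bg$ is a Fr\'echet normal to $\cc$ at $\bx^+$. These vectors together form a Fr\'echet normal to the product $\Omega$ at $Y^+$. Adding $\nabla f(Y^+)$, we obtain an element of $\partial F(Y^+)$ with components
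\[
\nabla_\bx f(Y^+)-\bg+(\bx-\bx^+)/\beta.
\]
Each $\bg$ was evaluated at a point of $\Omega$ within $\|Y^+-Y\|$ of $Y^+$, and $\nabla f$ is Lipschitz on bounded sets. The second inequality follows.
\end{proof}

Thus $F(X^k)$ decreases to a limit $F_*$. Put $\Delta_k=F(X^k)-F_*$. The next lemma shows that the cost converges faster than the tolerance, which rules out late jumps. The rate estimate is of the type used in \cite{AB09}.

\begin{lemma}\label{lem:jumps}
We have $k\Delta_k\to0$, and Algorithm {\rm\ref{alg}} makes only finitely many jumps.
\end{lemma}
\begin{proof}
For the first claim we may assume that all $\Delta_k$ are positive. Lemmas \ref{lem:loj} and \ref{lem:sweep} give, for large $k$,
\[
\Delta_k-\Delta_{k+1}\ge F(Y^k)-F(X^{k+1})\ge c_3\Delta_{k+1}^{2\theta},\qquad c_3:=c_1/(c_0c_2)^2.
\]
This holds whether or not iteration $k$ makes a jump. Treating the cases $\Delta_k\ge2\Delta_{k+1}$ and $\Delta_k<2\Delta_{k+1}$ separately, we get
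\[
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\min\Big\{\frac1{2\Delta_{k+1}},\ \frac{c_3}2\Delta_{k+1}^{2\theta-2}\Big\}.
\]
The right-hand side tends to infinity because $\theta<1$. Hence $1/(k\Delta_k)\to\infty$. A jump at iteration $k$ implies $\Delta_k>\delta_0/(k+1)$, which is impossible for large $k$.
\end{proof}

\begin{theorem}\label{thm:conv}
For every stochastic $V$ and every $X^0\in\Omega$, the sequence generated by Algorithm {\rm\ref{alg}} has finite length and converges to a critical point $X^*=(W^*,H^*)$ of $F$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:jumps}, $Y^k=X^k$ for large $k$, and we can argue as in \cite{BST14}. If some $\Delta_k$ is zero, the sequence is eventually constant by Lemma \ref{lem:sweep}. Otherwise put $d_k=\|X^{k+1}-X^k\|$. For large $k$ we have $0<\Delta_k^\theta\le c_0c_2d_{k-1}$, so concavity gives
\[
\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge(1-\theta)\Delta_k^{-\theta}c_1d_k^2\ge\frac{d_k^2}{c_4d_{k-1}},\qquad c_4:=\frac{c_0c_2}{(1-\theta)c_1}.
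\]
Thus $2d_k\le d_{k-1}+c_4(\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta})$, and summation shows that $\sum_kd_k<\infty$. In both cases the sequence converges and $\dist(0,\partial F(X^k))\to0$. The limit is critical because the graph of $\partial F$ is closed.
\end{proof}

We can now prove properties (a) and (b).

\begin{theorem}\label{thm:block}
The limit in Theorem {\rm\ref{thm:conv}} satisfies
\begin{align}
F(W^*,H^*)&\le F(W,H^*)&&\mbox{for all $W$ differing from $W^*$ in at most $p$ columns},\label{eq:W}\\
F(W^*,H^*)&\le F(W^*,H)&&\mbox{for all $H$}.\label{eq:H}
\end{align}
Moreover, $G_p(X^k)\le2\delta_0/(k+1)$ for all large $k$, and for every $K\ge1$,
\[
\min_{K\le k<2K}G_p(X^k)\le\frac{n+2\delta_0}K.
\]
\end{theorem}
\begin{proof}
Step 1 gives $G_p(X^k)\le F(X^k)-F(Z^k)+\omega_k$. If there is no jump, then $G_p(X^k)\le2\omega_k$. By Lemma \ref{lem:jumps} this is the case for all large $k$. Continuity yields $G_p(X^*)=0$, which is \eqref{eq:W} and \eqref{eq:H}.

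If there is a jump, then $F(Z^k)\ge F(X^{k+1})$. So for every $k$,
\[
G_p(X^k)\le F(X^k)-F(X^{k+1})+2\omega_k.
\]
The sum of the right-hand sides over $K\le k<2K$ is at most $n+2\delta_0$.
\end{proof}

\begin{remark}\label{rem:cheap}\rm
Lemma \ref{lem:jumps} and Theorem \ref{thm:conv} use nothing about $Z^k$ except its feasibility. If the block $H$ is left out of Step 1, then \eqref{eq:W} follows as before. For $s_2=r$ so does \eqref{eq:H}, since $X^*$ is critical and $F(W^*,\cdot)$ is convex. With $p=1$, this variant gives all conclusions of \cite[Theorems 3.11--3.13]{XBC} without the error $\delta_1$. For every $r$, its cost per iteration is of the same order as that of a sweep.
\end{remark}

\subsection{Near-global minimality in both factors}\label{sec33}

In this subsection $V$ is rational, and time means the number of bit operations. We first solve the problem for data of low rank and then reduce general data to that case.

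The first lemma treats many small systems that share a few variables and are linked by a few sums. The plan of splitting the space of shared variables into cells, and solving a separable problem on each cell, also appears in \cite{DDW20}.

\begin{lemma}\label{lem:sep}
For $j\in[N]$, let $\cs_j$ be a set of pairs $(\bz,\by_j)$ defined by a formula in at most $D$ variables. Let $\bg_j$ be a polynomial map with rational coefficients such that $\bg_j(\cs_j)\subset[-2,2]^D$. Let $\cb\subset\R^D$ be a rational box, and let $\xi\in(0,1)$ be rational. Call $(\bz,\by_1,\ldots,\by_N)$ a {\em $\xi$-solution} if $(\bz,\by_j)\in\cs_j$ for all $j$ and $\sum_j\bg_j(\bz,\by_j)$ is within $\xi$ of $\cb$ in the maximum norm.

There is an algorithm that either fails or returns the coordinates of a $\xi$-solution to a requested accuracy $2^{-L}$. It does not fail if a $0$-solution exists. It takes time $(S+L+1/\xi)^{\poly(D)}$, where $S$ is the input size.
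\end{lemma}
\begin{proof}
Put $M=\lceil2N/\xi\rceil$. For each $j$ and each integer vector $\gamma\in[-2M,2M]^D$, use Lemma \ref{lem:rag}(i) to compute a formula for
\[
\cz_{j,\gamma}:=\{\bz\mid\exists\by_j:\ (\bz,\by_j)\in\cs_j,\ \gamma\le M\bg_j(\bz,\by_j)<\gamma+\one\}.
\]
Apply Lemma \ref{lem:rag}(ii) to all polynomials in these formulas. The sets $\Gamma_j(\bz)=\{\gamma\mid\bz\in\cz_{j,\gamma}\}$ depend only on the sign vector at $\bz$. For each listed point $\bz$, compute successively the sumsets $\Gamma_1(\bz)+\cdots+\Gamma_j(\bz)$ for $j\in[N]$, and store one decomposition of each element. Each sumset has at most $(4NM+1)^D$ elements. Search for $\gamma_j\in\Gamma_j(\bz)$ such that $\sum_j\gamma_j/M$ is within $\xi/2$ of $\cb$, and fail if no listed point admits such a choice.

Whenever $\gamma_j\le M\bg_j<\gamma_j+\one$ for all $j$, the vectors $\sum_j\bg_j$ and $\sum_j\gamma_j/M$ differ by at most $N/M\le\xi/2$ in each coordinate. Hence the search succeeds at the listed point having the sign vector of a $0$-solution, if there is one. Conversely, after a success, any witnesses $\by_j$ of $\bz\in\cz_{j,\gamma_j}$ form a $\xi$-solution.

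To find a witness, apply Lemma \ref{lem:rag}(ii) to the conditions on $(\bz,\by_j)$ that define $\cz_{j,\gamma_j}$, together with the equations and isolating intervals that single out $\bz$. This is done for each $j$ separately and involves at most $D$ variables. The time bound follows from Lemma \ref{lem:rag}.
\end{proof}

The next lemma restores the sum constraints. The rescaling is the usual one for factors of stochastic matrices \cite{CR93}.

\begin{lemma}\label{lem:norm}
Let $W,H\ge0$ be rational, with at most $s_1$ and $s_2$ nonzero entries per column, respectively. In polynomial time one can compute a rational $(W',H')\in\Omega$ with
\[
\|W'H'-WH\|_F\le\|\one^TWH-\one^T\|.
\]
\end{lemma}
\begin{proof}
Put $\alpha_i=\one^T\bw_i$ and $\beta_t=\one^TW\bh_t$. Let $\bw_i'=\bw_i/\alpha_i$ and $\bh_t'=\diag(\alpha_1,\ldots,\alpha_r)\bh_t/\beta_t$, using $\be_1$ whenever a denominator is zero. Then $(W',H')\in\Omega$, and $W\bh_t=\beta_tW'\bh_t'$ in all cases. Since $\|W'\bh_t'\|\le1$, the $t$-th columns of the two products differ by at most $|\beta_t-1|$.
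\end{proof}

We come to the main step. If we placed $W$ on a grid, as in Proposition \ref{pro:block}, the mesh would have to shrink with the optimal residual, and the time would be polynomial only in $1/\eta$. Instead we express the data and $W$ in an unknown orthonormal basis $Q$. Only $Q^TQ$ and $\one^TQ$ then need to be approximated, and their errors enter the cost multiplied by the residual.

\begin{proposition}\label{pro:low}
Let $U\in\R^{m\times q}$ and $B\in\R^{q\times n}$ be rational, and suppose that $\widehat V=UB$ satisfies $\one^T\widehat V=\one^T$ and $\|\widehat V\|_F^2\le n$. Put $\tau_*=\min_\Omega\|\widehat V-WH\|_F^2$. For rational $\eps,\eta\in(0,1]$, one can compute a rational $(W',H')\in\Omega$ with
\[
\|\widehat V-W'H'\|_F^2\le(1+\eps)^3\tau_*+4\eta
\]
in time $(S/\eps)^{\poly(q+r)}$, where $S$ is the bit length of $(U,B,\eps,\eta)$.
\end{proposition}
\begin{proof}
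Put $d=\min\{m,q+r\}$ and $\xi=\eps/(4d)$, and fix a rational $\tau>0$. We introduce shared variables $A\in\R^{d\times q}$, $C\in\R^{d\times r}$ and $\bu\in\R^d$. On $Q\in\R^{m\times d}$, $W\in\R^{m\times r}$ and $\Sigma\in\{0,1\}^{m\times r}$ we impose
\begin{equation}\label{eq:rows}
QA=U,\quad QC=W,\quad 0\le W\le\Sigma,\quad \|\bu\|^2\le1,\quad\|Q(j,:)\|^2\le1\ \ (j\in[m]).
\end{equation}
On $E\in\R^{d\times n}$, $H\in\R^{r\times n}$ and $\Theta\in\{0,1\}^{r\times n}$ we impose
\begin{equation}\label{eq:cols}
\begin{gathered}
E=AB-CH,\quad\bu^TE=0,\quad0\le H\le\Theta,\\
\one^T\Theta\le s_2\one^T,\quad\|E(:,t)\|^2\le\tau\ \ (t\in[n]).
\end{gathered}
\end{equation}
The linking conditions are
\begin{equation}\label{eq:link}
\one^T\Sigma\le s_1\one^T,\quad Q^TQ=I_d,\quad\one^TQ-m\bu^T=0,\quad\|E\|_F^2/\tau\le1.
\end{equation}
Given the shared variables, \eqref{eq:rows} splits into one system for each row, and \eqref{eq:cols} into one for each column. The left-hand sides of \eqref{eq:link} are sums, to which row $j$ and column $t$ contribute
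\[
\big(\Sigma(j,:),\ Q(j,:)^TQ(j,:),\ Q(j,:)-\bu^T,\ 0\big)\quad\mbox{and}\quad\big(0,\ 0,\ 0,\ \|E(:,t)\|^2/\tau\big).
\]
All these entries lie in $[-2,2]$. So Lemma \ref{lem:sep} applies with $N=m+n$ and $D=O((q+r)^2)$.

First, we show that a $0$-solution exists if $\tau\ge\tau_*$. Let $(W,H)\in\Omega$ attain $\tau_*$, and let $\Sigma$ and $\Theta$ be the indicators of the supports. Choose $Q$ with $d$ orthonormal columns whose span contains the columns of $U$ and $W$. Put $A=Q^TU$, $C=Q^TW$, $\bu=Q^T\one/m$ and $E=AB-CH$. The rows of $Q$ have norm at most $1$, and so does their mean $\bu^T$. Moreover $QE=\widehat V-WH$. Hence $\|E\|_F^2=\tau_*$ and $m\bu^TE=\one^T\widehat V-\one^TWH=0$. Thus \eqref{eq:rows}--\eqref{eq:link} hold.

Next, consider any $\xi$-solution. Since $\one^T\Sigma$ is integral and $\xi<1$, both $W$ and $H$ meet their sparsity bounds exactly. The other linking conditions give
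\[
\|Q\|_2^2\le1+d\xi,\qquad\|\one^TQ-m\bu^T\|\le\sqrt d\,\xi,\qquad\|E\|_F^2\le(1+\xi)\tau.
\]
Conditions \eqref{eq:rows} and \eqref{eq:cols} hold exactly, so
\[
\widehat V-WH=QE,\qquad\one^T-\one^TWH=\one^TQE=(\one^TQ-m\bu^T)E.
\]
Therefore
\begin{align*}
\Phi(W,H)&:=\|\widehat V-WH\|_F+\|\one^T-\one^TWH\|\\
&\le\big(\sqrt{1+d\xi}+\sqrt d\,\xi\big)\sqrt{(1+\xi)\tau}\le(1+3d\xi)\sqrt\tau.
\end{align*}
From the approximate coordinates returned by Lemma \ref{lem:sep} we recover $\Sigma$ and $\Theta$ exactly. We clip the approximations of $W$ and $H$ to $[0,\Sigma]$ and $[0,\Theta]$. On matrices with entries in $[0,1]$, the function $\Phi$ has a Lipschitz constant polynomial in $m$, $n$ and $r$. So an accuracy of $L=O(\log(mn/\xi)+|\log\tau|)$ bits yields a rational pair with $\Phi\le(1+4d\xi)\sqrt\tau$. Lemma \ref{lem:norm} and the triangle inequality turn it into $(W',H')\in\Omega$ with
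\begin{equation}\label{eq:sound}
\|\widehat V-W'H'\|_F\le(1+\eps)\sqrt\tau.
\end{equation}

Finally, run this procedure for $\tau=\eta(1+\eps)^i$, $i=0,1,\ldots$, until it first succeeds. It succeeds as soon as $\tau\ge\tau_*$, so the final value satisfies $\tau\le(1+\eps)\tau_*+\eta$. Since $\tau_*\le4n$, there are $O(\eps^{-1}\log(4n/\eta))$ trials. The assertion follows from \eqref{eq:sound}.
\end{proof}

To pass to general data we keep a bounded number of singular directions. This reduction is known for clustering and related problems \cite{FSS13,CEMMP15}. We need a rational version that preserves column sums.

\begin{lemma}\label{lem:svd}
Given an integer $\ell\ge r$ and a rational $\eta\in(0,1]$, one can compute in polynomial time a rational orthogonal projector $P$ of rank at most $\ell+1$ such that $P\one=\one$ and $T=(I-P)V$ satisfies
\begin{equation}\label{eq:tail}
\|T\|_2^2\le\frac{2\Fmin}{\ell+1-r}+\eta.
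\end{equation}
Moreover, for every $Y\in\R^{m\times n}$ of rank at most $r$ and every $\eps>0$,
\begin{equation}\label{eq:pres}
\Big|\,\|V-Y\|_F^2-\|PV-Y\|_F^2-\|T\|_F^2\Big|\le\eps\|PV-Y\|_F^2+\frac r\eps\|T\|_2^2.
\end{equation}
\end{lemma}
\begin{proof}
If $\ell\ge m$, take $P=I$. Otherwise let $\lambda_1\ge\cdots\ge\lambda_m$ be the eigenvalues of $VV^T$. Every product $WH$ has rank at most $r$, so the Eckart--Young theorem gives $(\ell+1-r)\lambda_{\ell+1}\le\sum_{j>r}\lambda_j\le2\Fmin$.

Compute a rational orthogonal matrix $R$ such that the off-diagonal part of $R^TVV^TR$ has Frobenius norm at most $\eta/2$. Jacobi's method does this in polynomial time. Indeed, rounding the tangent of half the rotation angle to $O(\log(mn/\eta))$ bits gives a rational rotation that at least halves the largest off-diagonal entry. Each such step multiplies the squared off-diagonal norm by at most $1-m^{-2}$.

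Order the diagonal decreasingly. By Weyl's inequality, its $(\ell+1)$-st entry is at most $\lambda_{\ell+1}+\eta/2$. The trailing principal block of order $m-\ell$ therefore has spectral norm at most $\lambda_{\ell+1}+\eta$. Hence \eqref{eq:tail} holds for the projector onto the first $\ell$ columns of $R$. It remains true when we add $\one$ to the range, which defines $P$.

The left-hand side of \eqref{eq:pres} equals $2|\langle T,(I-P)(PV-Y)\rangle|$. The matrix $(I-P)(PV-Y)=-(I-P)Y$ has rank at most $r$ and Frobenius norm at most $\|PV-Y\|_F$. So the left-hand side is at most $2\sqrt r\,\|T\|_2\|PV-Y\|_F$, which implies \eqref{eq:pres}.
\end{proof}

The following theorem gives property (c).

\begin{theorem}\label{thm:main}
Let $V$ be a rational stochastic matrix, let $\eps,\eta\in(0,1]$ be rational, and let $S$ be the bit length of $(V,\eps,\eta)$. In deterministic time $S^{\poly(r/\eps)}$ one can compute a rational point $X^0\in\Omega$ with $F(X^0)\le(1+\eps)\Fmin+\eta$. From this point, Algorithm {\rm\ref{alg}} converges to a critical point $(W^*,H^*)$ which satisfies \eqref{eq:W}, \eqref{eq:H} and
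\begin{equation}\label{eq:main}
F(W^*,H^*)\le(1+\eps)F(W,H)+\eta\quad\mbox{for all }(W,H).
\end{equation}
Furthermore, there is $\zeta>0$, depending only on $V$, $r$, $s_1$ and $s_2$, such that $(W^*,H^*)$ is an exact global minimizer of $F$ whenever $\eps\Fmin+\eta<\zeta$.
\end{theorem}
\begin{proof}
Put $\eps_1=\eps/10$, $\eta_1=\eta\eps_1/(2r)$ and $\ell=r+\lceil r/\eps_1^2\rceil$. Compute $P$ by Lemma \ref{lem:svd} with $\ell$ and $\eta_1$. Then
\begin{equation}\label{eq:rho}
\rho:=\frac r{\eps_1}\|T\|_2^2\le2\eps_1\Fmin+\frac\eta2.
\end{equation}
The matrix $\widehat V=PV$ has column sums $1$ and $\|\widehat V\|_F^2\le n$. Gaussian elimination gives a rational factorization $\widehat V=UB$ with $q\le\ell+1$. Let $X^0=(W^0,H^0)$ be the point given by Proposition \ref{pro:low} with $\eps_1$ and $\eta_1$. The time is as stated.

Let $Y^0=W^0H^0$, and let $\bar Y$ be the product of a global minimizer of $F$. Proposition \ref{pro:low} gives $\|\widehat V-Y^0\|_F^2\le(1+\eps_1)^3\|\widehat V-\bar Y\|_F^2+4\eta_1$. Applying \eqref{eq:pres} with $\eps_1$ to $Y^0$ and to $\bar Y$, we obtain
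\begin{align*}
2F(X^0)&\le(1+\eps_1)^4\|\widehat V-\bar Y\|_F^2+\|T\|_F^2+\rho+8\eta_1,\\
2\Fmin&\ge(1-\eps_1)\|\widehat V-\bar Y\|_F^2+\|T\|_F^2-\rho.
\end{align*}
Since $\eps_1\le1/10$, the number $\kappa=(1+\eps_1)^4/(1-\eps_1)$ satisfies $1\le\kappa\le1+7\eps_1\le2$. Together with \eqref{eq:rho}, this yields
\[
2F(X^0)\le2\kappa\Fmin+(\kappa+1)\rho+8\eta_1\le2(1+10\eps_1)\Fmin+\tfrac32\eta+\tfrac25\eta.
\]
Hence $F(X^0)\le(1+\eps)\Fmin+\eta$. Algorithm \ref{alg} never increases $F$, so \eqref{eq:main} holds. The other properties of the limit are Theorems \ref{thm:conv} and \ref{thm:block}.

Finally, take $\zeta$ from Lemma \ref{lem:loj} with $F_*=\Fmin$. No critical point has its value in $(\Fmin,\Fmin+\zeta)$, which proves the last assertion.
\end{proof}

\begin{remark}\rm
If $\rank V>r$, then $2\Fmin$ is at least the smallest nonzero eigenvalue of $VV^T$. This is at least $2^{-\poly(S_V)}$, where $S_V$ is the bit length of $V$. The term $\eta$ can then be absorbed, and we obtain $F(W^*,H^*)\le(1+\eps)\Fmin$ in polynomial time for fixed $r$ and $\eps$. In general a rational $X^0$ needs $\eta>0$, since exact factorizations may require irrational entries \cite{CKMSW17}. If $\rank V$ and $r$ are both fixed, Proposition \ref{pro:low} applies to $V$ itself, and the time is polynomial in $1/\eps$ as well.
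\end{remark}

\begin{remark}\rm
The construction of $X^0$ also works for ordinary NMF of a rational $V\ge0$, with or without the sparsity bounds. Scale $V$, and $\eta$ accordingly, so that $\sqrt m\,\|\bv_t\|\le1$ for all $t$. Any factorization can be rescaled, without raising the cost, so that $W$ is stochastic and $\|W\bh_t\|\le\|\bv_t\|$. Then $\one^T\bh_t=\one^TW\bh_t\le1$, so there is a minimizer with all entries in $[0,1]$. In Proposition \ref{pro:low}, replace $\Omega$ by the set of sparse pairs with such entries, delete $\bu$ and all conditions involving it, and omit the second term of $\Phi$ and Lemma \ref{lem:norm}. The remaining estimates do not use the column sums.
\end{remark}

\section{Examples and lower bounds}\label{sec4}

We first show that sweeps alone do not have the properties proved above. We then show that the restrictions on the running times cannot be dropped.

\subsection{Fixed points of the sweep}

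\begin{example}\rm
Let $m=n=2$ and $r=s_1=s_2=1$. Let both columns of $V$ equal $\bv=(\frac12-\gamma,\frac12+\gamma)^T$, where $0<\gamma\le\frac12$ and $4\gamma<\delta_1$. Start from $\bw_1=\be_1$. The trial point $\be_2$ lowers $f$ by $4\gamma$ and is rejected. The second projection is that of $(\delta_1\be_1+2\bv)/(2+\delta_1)$, which is $\be_1$. So the sweep has a fixed point with gap $4\gamma$. For $\delta_1\le2$, this gap can be arbitrarily close to $\delta_1$.
\end{example}

\begin{example}\rm
Let $m=n=s_1=3$, $r=2$ and $s_2=1$. With $\bu=\frac13\one$ and $\by=\frac16(1,-1,0)^T$, put
\[
V=[\bu+\by,\ \bu-\by,\ \bu+\by],\qquad W=[\bu,\ \bu+\by],\qquad H=[\be_1,\be_1,\be_2].
\]
The partial gradients in $W$ and in $\bh_3$ vanish. Those in $\bh_1$ and $\bh_2$ are $\mp\frac1{18}\be_2$, and the trial step sizes are at most $\|\bw_2\|^{-2}\le3$. Both trial points therefore equal $\be_1$. So $(W,H)$ is a fixed point for all $\delta_1$, $\delta_2$ and $c$. Its cost is $1/18$. Replacing $\bh_1$ by $\be_2$ halves the cost, and $\Fmin=0$ because $V$ has only two distinct columns.
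\end{example}

\subsection{Lower bounds}

The next proposition transfers known hardness results to the SSMF.

\begin{proposition}\label{pro:hard}
Suppose that ${\rm P}\ne{\rm NP}$.
\begin{itemize}
\item[{\rm(i)}] Even for $p=r=2$, the task in Proposition {\rm\ref{pro:block}(ii)} cannot be done in time polynomial in the input length and $\log(1/\omega)$.
\item[{\rm(ii)}] Even for $r=2$, a point of $\Omega$ with $F\le(1+\eps)\Fmin+\eta$ cannot be computed in time polynomial in $S$ and $1/\eps$.
\item[{\rm(iii)}] For some fixed $\eps>0$, such a point cannot be computed in time polynomial in $S$ and $r$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $m\ge4$ be even, and let $\bx\in\R^m$ have positive integer entries with sum $\sigma$. It is NP-complete to decide whether some $m/2$ entries have sum $\sigma/2$ \cite{GJ79}. Take $n=3$, $V=\bx\one^T/\sigma$ and $s_1=m/2$, and let all entries of $H$ be $1/2$. In a yes-instance, the two parts of $2\bx/\sigma$ form a feasible $W$ with $f=0$. In a no-instance, consider any feasible $W$. If it has a zero row, then $f\ge1/(2\sigma^2)$. Otherwise its two supports are complementary and have size $m/2$. The mass of $\bx/\sigma$ on the first support then differs from $1/2$ by at least $1/(2\sigma)$, so $f\ge1/(8m\sigma^2)$. The accuracy $\omega=1/(9m\sigma^2)$ separates the two cases.

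For (ii) and (iii), take points $\bx_1,\ldots,\bx_n\in\{0,\pm1\}^\ell$. The $r$-means cost of a partition of these points into at most $r$ classes is the sum of the squared distances to the class means. For such points, it is NP-hard to minimize this cost when $r=2$ \cite{ADHP09}. It is also NP-hard to approximate it within some fixed factor $1+\eps_0$ when $r$ is part of the input \cite{ACKS15}. Put
\[
\bv_t=\frac1{2\ell}\begin{pmatrix}\one+\bx_t\\ \one-\bx_t\end{pmatrix},\qquad s_1=m,\qquad s_2=1,
\]
with zero rows appended if needed to ensure $m>r$. Every feasible $H$ encodes a partition, and $4\ell^2\min_WF(W,H)$ is its cost.

For $r=2$, all costs are rational numbers in $[0,n\ell]$ with denominators at most $n^2$. Distinct costs thus differ by at least $n^{-4}$. The choice $\eps=1/(3\ell n^5)$ and $\eta=1/(12\ell^2n^4)$ would give an optimal partition, which proves (ii). For general $r$, a nonzero cost is at least $1/2$, and instances with optimal cost zero are trivial. The choice $\eta=\eps/(8\ell^2)$ would give the ratio $1+2\eps$, which proves (iii) for $\eps<\eps_0/2$.
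\end{proof}

\section{Concluding remarks}\label{sec5}

A block test with tolerance $\delta_0/(k+1)$ preserves the convergence of column-wise updates. It makes the limit exactly optimal over any $p$ columns of $W$ and over the whole of $H$, at all sparsity levels. For fixed $r$ and $\eps$, a starting point computed in polynomial time also brings the cost of the limit below $(1+\eps)\Fmin+\eta$.

Only the variant in Remark \ref{rem:cheap} is as cheap per iteration as the algorithm of \cite{XBC}. The other tests take time exponential in $p$ or $s_2$, and the exponent in Theorem \ref{thm:main} is too large for practical use. We report no numerical experiments, and we give no useful lower bound on the constant $\zeta$. It would be interesting to find conditions on $V$ under which a much cheaper start gives \eqref{eq:main}, and to obtain a similar theorem for the Kullback--Leibler divergence.

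\end{document}
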